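# Ending the Curse of Correlation in Near-Optimal Time for Patrols with Fixed Marginals on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who watches a randomized patrol can use its correlations to predict where the patrollers will be later. Xu, Dughmi, Tambe and Noronha call this the *curse of correlation* and propose entropy maximization as a remedy. We determine, up to polylogarithmic factors, how soon this correlation can be made to vanish entirely.

In our setting, any number $k$ of patrollers move or wait on a connected undirected graph with $N$ cells. At every time they must realize exactly the same positive coverage probabilities $x_v$, which sum to $k$. The answer is an isoperimetric constant $\gamma$. It compares the traffic across the border of a region with the distance from the region's total coverage to the nearest integer.

Every implementation of $x$ leaks information at every lag below $\gamma/2$. Conversely, we construct an implementation whose whole past is *exactly independent* of its whole future after $(1+\gamma)\,\mathrm{polylog}(N/\xi)$ steps. Here $\xi$ is the smallest nonzero number among the $x_v$ and $1-x_v$. The construction takes expected time polynomial in the input size and $1/\xi$. In contrast, the max-entropy implementation can remain badly exploitable for $\Omega(N)$ steps when two steps suffice.

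## 1 Introduction

Spatio-temporal security games are usually solved in two stages. The defender first computes the probability with which each target should be covered. She then finds a random patrol with these marginals. If the attacker knows only the distribution of the patrol, the second stage has no effect on utilities. If he can also watch the patrol, it matters a great deal, because a sighting in the morning may reveal which cells will be empty in the afternoon.

Xu, Dughmi, Tambe and Noronha [1] showed that some correlation between targets is unavoidable. They also argued that a defender rarely knows what is being watched, so a remedy should not depend on a leakage model. Their remedy is the implementation of maximum entropy. They prove that it is #P-hard to sample in general, and give algorithms for a constant number of patrollers and for round-trip flights. In their experiments, the benefit of surveillance fades as the lag between observation and attack grows.

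This raises the question of what the best possible implementation achieves. *How long must an observation remain useful to the attacker, and can the defender efficiently make it useless that soon?* We answer this for any number of patrollers, assuming that moves are reversible, waiting is allowed, and the marginals are constant in time and use all resources.

First, we identify an arithmetic obstruction. A region with expected coverage $3.5$ holds an integer number of patrollers, and this number can be forgotten only if patrollers cross its border. A region with expected coverage $3$ needs no crossings. This leads to a constant $\gamma$ such that every implementation leaks at all lags below $\gamma/2$ (Proposition 3.2).

Second, we prove that this is the only obstruction, up to factors polylogarithmic in $N/\xi$ (Theorem 4.1, our main result). In expected time polynomial in the input size and $1/\xi$, we compute a patrol that has exactly the required marginals and is exactly independent across a lag of $(1+\gamma)\,\mathrm{polylog}(N/\xi)$. From that lag on, surveillance is worthless under every leakage model and for every choice of payoffs, even if the attacker sees the complete history.

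Third, a simple example shows that entropy maximization has no such guarantee (Proposition 3.3).

**Related Work.** Besides [1], the closest work on security games is [2]. It shows that optimizing against a single leaking target is already hard, and gives algorithms for games without movement constraints. Adversarial patrolling games [3, 4] also let the attacker see the history, but there the defender tries to interrupt an attack in progress and has no prescribed marginals. John et al. [5] recently applied Markov chains with added memory to patrol design.

For one patroller, our question is close to fastest mixing, and $1/\gamma$ is the best conductance of a reversible chain with stationary distribution $x$. Chen, Lovász and Pak [6] use memory and multicommodity flows to mix approximately in nearly inverse-conductance time. Apers, Ticozzi and Sarlette [7] show that a conductance lower bound persists for lifted chains that keep the target distribution invariant. Olesker-Taylor and Zanetti [8] relate the fastest reversible chain to vertex conductance. They also obtain perfect mixing in twice the diameter when invariance is not required.

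These results concern one walker with a given stationary distribution. With $k$ patrollers there are exponentially many configurations, only their marginals are given, and collisions are forbidden. Mixing results for many particles, such as [9], analyze fixed dynamics. We know of no earlier characterization or approximation of the optimal lag for general $k$. Exact independence across a lag is called *finite dependence* in probability [10].

Our proof borrows routing trees [11–13], pivotal sampling [14, 15], the round-or-cut use of the ellipsoid method [16], a spectral-profile argument [17], correlated sampling [18], and staggered release of packets [19].

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph on $N$ cells. In each step, each of $k$ identical patrollers stays put or crosses one edge, where $1\le k<N$. Let $S_t$ be the set of cells covered at time $t\ge1$.

We identify sets with their indicator vectors and write $y(A)=\sum_{v\in A}y_v$. For weights $c$ on pairs of cells, $c(\delta A)$ is the total weight of pairs with exactly one end in $A$, and $\delta v=\delta\{v\}$. The symbol $\|z\|$ always denotes the distance from a real number $z$ to the nearest integer.

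**Implementations.** Fix a rational vector $x\in(0,1]^V$ with $x(V)=k$. A random patrol *implements* $x$ if $\Pr[v\in S_t]=x_v$ for all $t$ and $v$. This forces $|S_t|=k$, so patrollers never share a cell.

Let $\xi\le 1/2$ be the smallest nonzero value of $\|x_v\|$. Then $x_v\ge\xi$ for all $v$. The notation $\tilde O(\cdot)$ hides a fixed power of $\log(N/\xi)$.

**Definition 2.1.** Let $\tau\ge1$ be an integer. An implementation is

- *$\tau$-secure* if $\Pr[v\in S_{t+\tau}\mid S_t]=x_v$ for all $t$ and $v$;
- *$\tau$-independent* if $(S_s)_{s\le t}$ is independent of $(S_s)_{s\ge t+\tau}$ for all $t$.

Our lower bound applies to the first, weaker notion, and our algorithm achieves the second. Suppose an attacker chooses when and where to strike using any observations that are at least $\tau$ steps old. Against a $\tau$-independent patrol, his chosen cell $v$ is covered with conditional probability exactly $x_v$.

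**Schedules.** A *schedule* of length $\ell$ consists of vectors $y_0,\dots,y_\ell\in[0,1]^V$ and nonnegative matrices $F_1,\dots,F_\ell$. Each $F_t$ is supported on the edges and the diagonal, and has row sums $y_{t-1}$ and column sums $y_t$. A schedule is thus a fractional patrol. Schedules can be averaged, concatenated and reversed.

A schedule is a flow in the time-expanded graph with unit node capacities. If $y_0$ and $y_\ell$ are integral, flow integrality expresses it, in polynomial time, as a convex combination of collision-free patrols from $y_0$ to $y_\ell$. Sampling from this combination is called *rounding* the schedule.

**Two tools.** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbf E e^Z\le e^{2\mathbf EZ}$. Hence

$$\Pr[Z\ge 2\mathbf EZ+\lambda]\le e^{-\lambda}.\tag{1}$$

In a rooted tree with leaf set $V$, a *cluster* is the set of leaves below a node. Singletons are clusters.

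**Lemma 2.2** (Räcke [11]; constructive versions in [12, 13]). *Given positive integer capacities $c$ on $E$, one can compute a tree with leaf set $V$ and height $O(\log N)$, in time polynomial in $N$ and $\max_e c_e$, with the following property. If demands $d\ge 0$ on pairs of cells satisfy $d(\delta A)\le c(\delta A)$ for every cluster $A$, then $d$ has a fractional multicommodity routing with load at most $\beta c_e$ on each edge $e$. Here $1\le\beta\le\mathrm{polylog}(N)$.*

## 3 How Long the Curse of Correlation Must Last

### 3.1 Attacking by Counting Patrollers

**Definition 3.1.** The constant $\gamma=\gamma(G,x)$ is the least $\Gamma$ for which some $c\in\mathbb R_+^E$ satisfies

$$c(\delta v)\le\Gamma x_v\quad(v\in V),\qquad c(\delta A)\ge\|x(A)\|\quad(A\subseteq V).\tag{2}$$

One should think of $c$ as the traffic during one lag. We have $\gamma>0$, and taking $c_e=1/2$ shows $\gamma\le N/\xi$. On graphs of maximum degree $\Delta$, comparing $c_{uv}$ with $\min(x_u,x_v)$ shows that $\gamma$ is within a factor $\Delta$ of

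$$\max_{\emptyset\ne A\subsetneq V}\ \frac{\|x(A)\|}{\sum_{uv\in E,\ u\in A,\ v\notin A}\min(x_u,x_v)}.$$

**Proposition 3.2.** *Let $\tau<\gamma/2$. For every implementation and every time $t$, there is a region $A$ such that*

$$\mathbf E\,\Big|\,\mathbf E[S_{t+\tau}(A)\mid S_t(A)]-x(A)\Big|\ \ge\ \Big(1-\frac{2\tau}{\gamma}\Big)\|x(A)\|\ >\ 0.$$

*In particular, no implementation is $\tau$-secure.*

*Proof.* Let $c_e$ be the expected number of crossings of $e$ between times $t$ and $t+\tau$. In each step, the expected numbers of patrollers entering and leaving $v$ are each at most $x_v$. So $c(\delta v)\le2\tau x_v$.

Some $A$ with $\|x(A)\|>0$ has $c(\delta A)\le(2\tau/\gamma)\|x(A)\|$. Otherwise a multiple of $c$ would satisfy (2) with $\Gamma<\gamma$. Put $Y=\mathbf E[S_{t+\tau}(A)\mid S_t(A)]$. Jensen's inequality and the integrality of $S_t(A)$ give

$$c(\delta A)\ge\mathbf E|S_t(A)-S_{t+\tau}(A)|\ge\mathbf E|S_t(A)-Y|\ge\|x(A)\|-\mathbf E|Y-x(A)|.\qquad\square$$

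This leak is profitable whenever $x$ makes the attacker indifferent among all cells and coverage strictly hurts him. After any observed count, some cell has conditional coverage at most $x_v$. With positive probability, some cell has strictly less.

As an example, take a square grid with all $x_v\in[\rho,2\rho]$. A set $A$ with $|A|\le N/2$ has at least $\sqrt{|A|}$ border edges, and $\|x(A)\|\le\min(1/2,2\rho|A|)\le\sqrt{\rho|A|}$. Taking $c_e=\sqrt\rho$ gives $\gamma\le4/\sqrt\rho=O(\sqrt{N/k})$.

Now join two such grids by one edge. If each has integer total coverage, the same weights still give $\gamma\le4/\sqrt\rho$. If each total has fractional part $1/2$, the joining edge needs weight $1/2$, and $\gamma\ge1/(4\rho)$. Ordinary conductance cannot distinguish these cases.

### 3.2 Why Not Maximize Entropy?

We use a standard example from the study of fastest mixing [8].

**Proposition 3.3.** *Let $G$ be two cliques of size $N/2$ joined by a perfect matching, with $k=1$ and $x_v=1/N$. This instance has a $2$-independent implementation. Under the max-entropy implementation, an attacker who sees the patroller can choose a cell that is covered $\tau$ steps later with probability at most $(4\tau/N)\,x_v$.*

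*Proof.* Write each cell as a pair (clique, index). Start uniformly, and alternately redraw the index and the clique uniformly. This patrol is $2$-independent.

Since $G$ is regular, the uniform distribution on all patrols of a given horizon has uniform marginals. It is therefore the max-entropy implementation. It is a Markov chain that changes clique with probability below $2/N$ per step. After $\tau$ steps, the $N/2$ cells of the other clique have total coverage at most $2\tau/N$. $\square$

## 4 Efficient Independent Implementation with Near-Optimal Lag

**Theorem 4.1.** *Let $G$ be connected and undirected, with waiting allowed, and let $x\in(0,1]^V$ be rational with integer sum $k<N$. Then $x$ has a $\tau$-independent implementation with*

$$\tau\le(1+\gamma)\cdot\mathrm{polylog}(N/\xi).$$

*Its first $T$ steps can be sampled exactly in expected time polynomial in the input size, $1/\xi$ and $T$.*

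Let $\tau^*$ be the least lag of any secure implementation. Proposition 3.2 gives $1+\gamma\le3\tau^*$, so the theorem achieves lag $\tilde O(\tau^*)$. On the grid above, the lag is $\tilde O(\sqrt{N/k})$.

The patrol will repeatedly pass through freshly sampled configurations, called *checkpoints*. Section 4.1 reduces the problem to moving fractionally from $x$ to a checkpoint. Section 4.2 chooses the checkpoint. Sections 4.3 and 4.4 show that it can be reached quickly and without collisions.

### 4.1 From Approximate Marginals to Exact Independence

For an integer $C\ge1$, an *$(\ell,C)$-excursion* is a finitely supported random schedule of length $\ell$ with $y_0=x$, with $y_\ell$ integral, and with

$$\mathbf E y_t\le Cx,\qquad \mathbf E[\mathbf 1-y_t]\le C(\mathbf 1-x)\qquad\text{for all }t.\tag{3}$$

An excursion may distort the marginals. The next lemma cancels this distortion exactly.

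**Lemma 4.2.** *An $(\ell,C)$-excursion yields a $6(2C+1)\ell$-independent implementation of $x$. If the excursion is listed explicitly with rational entries, $T$ steps can be sampled in expected time polynomial in its size, $C$ and $T$.*

*Proof.* Follow the excursion and then its reverse. This gives a random *round trip* of length $2\ell$ with an integral midpoint. Let $(\bar y_t,\bar F_t)$ be its mean and put $\varepsilon=1/(2C)$. Define

$$z_t=x+\varepsilon(x-\bar y_t),\qquad F'_t=\varepsilon\bar F_t^{\top}+\mathrm{diag}\big((1+\varepsilon)x-\varepsilon\bar y_{t-1}-\varepsilon\bar y_t\big).$$

The matrix $F'_t$ has row sums $z_{t-1}$ and column sums $z_t$. It is nonnegative by the first inequality in (3). The second gives $z_t\le x+\varepsilon(\mathbf 1-\bar y_t)\le\mathbf 1$. So $z$ is a schedule from $x$ to $x$.

Divide the integer time line into blocks, each made of $2C+1$ slots of length $2\ell$. Independently in each block, place a random round trip in one uniformly chosen slot, and place $z$ in the others. The expected state at any time is

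$$\frac{\bar y_t+2Cz_t}{2C+1}=x.$$

The midpoint of each round trip is a checkpoint. Round the schedule between each two consecutive checkpoints, using fresh randomness. The resulting patrol implements $x$.

Let $\Omega_i$ be the choices made in block $i$, and let $U_i$ be the randomness used to round between checkpoints $i$ and $i+1$. The patrol through block $i$ is a function of $(\Omega_j)_{j\le i+1}$ and $(U_j)_{j\le i}$. The patrol from block $i+3$ on is a function of $(\Omega_j,U_j)_{j\ge i+2}$. These families are independent, so a lag of three blocks suffices. $\square$

### 4.2 Choosing the Checkpoint

**The tree.** System (2) has exponentially many constraints, but we need only those of one tree. For $\Gamma=1,2,4,\dots$, run the ellipsoid method on (2), handling a query point $c$ as follows.

1. Check nonnegativity and the constraints $c(\delta v)\le\Gamma x_v$.
2. Round each $c_e$ up to the nearest positive multiple $c'_e$ of $\xi/N$. Apply Lemma 2.2 to $c'$, scaled to integers.
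3. Check $c(\delta A)\ge\|x(A)\|$ for every cluster $A$.

A failed check supplies a violated constraint. If all checks pass, we stop. For $\Gamma\ge\gamma$ the system is feasible, so the method cannot certify infeasibility and must stop in this way. In polynomial time we thus obtain $1\le\Gamma\le2(1+\gamma)$, capacities $c'$ and their tree, with

$$c'(\delta v)\le2\Gamma x_v\ \text{ for all cells }v,\qquad c'(\delta A)\ge\|x(A)\|\ \text{ for all clusters }A.\tag{4}$$

Replace each node's star of children by a balanced binary tree. The resulting binary tree has height $h=O(\log^2N)$. The word "cluster" still refers to the original tree.

**Pivotal sampling.** Start from $y=x$ and process the binary tree from the leaves up. Each processed subtree will contain at most one cell with a fractional value.

Suppose the two children of node $b$ contain fractional cells $u$ and $v$. Put $\alpha=\min(y_u,1-y_v)$ and $\alpha'=\min(1-y_u,y_v)$. With probability $\alpha'/(\alpha+\alpha')$, transfer $\alpha$ from $u$ to $v$. Otherwise transfer $\alpha'$ from $v$ to $u$. This preserves expectations and makes at least one of the two values integral.

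Let $m_b$ be the amount transferred, $u_b$ the receiver and $v_b$ the giver. Set $m_b=0$ if there is no transfer. Since $x(V)=k$, the final vector is a $k$-set $S$, with

$$S=x+\sum_b m_b(\mathbf 1_{u_b}-\mathbf 1_{v_b}),\qquad \mathbf ES=x.\tag{5}$$

For an unordered pair $\{u,v\}$, let $d(u,v)$ be the expected amount transferred between $u$ and $v$.

**Lemma 4.3.**

1. *Every set $A$ has $d(\delta A)\ge\|x(A)\|$.*
2. *Every cluster $A$ has $d(\delta A)\le2h\|x(A)\|$.*
3. *For fixed $\psi:V^2\to[0,1]$, the sum $Z=\sum_bm_b\psi(u_b,v_b)$ satisfies $\Pr[Z\ge2\mathbf EZ+h\lambda]\le he^{-\lambda}$.*

*Proof.* For part 1, (5) gives $d(\delta A)\ge\mathbf E|S(A)-x(A)|\ge\|x(A)\|$.

For part 2, transfers cross the border of $A$ only at the at most $h$ proper ancestors of its node. If $x(A)$ is an integer, no fractional cell remains in $A$ by then. Otherwise exactly one remains. Its value $Y$ starts at the fractional part of $x(A)$ and is a martingale in $[0,1]$. A transfer involving it has conditional expected size $2\alpha\alpha'/(\alpha+\alpha')\le2\|Y\|$. Concavity of $\|\cdot\|$ on $[0,1]$ gives $\mathbf E\|Y\|\le\|x(A)\|$.

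For part 3, nodes of equal depth have disjoint subtrees, so their terms are independent. Apply (1) at each depth. $\square$

### 4.3 Transport Along Short Paths

Put $K=4h\beta\Gamma=\tilde O(1+\gamma)$. By (4) and Lemmas 2.2 and 4.3, each pair with $d(u,v)>0$ has a random simple path $\pi_{uv}$ between $u$ and $v$ such that

$$\sum_{\{u,v\}}d(u,v)\Pr[w\in\pi_{uv}]\le Kx_w\qquad\text{for all }w.\tag{6}$$

By flow decomposition, we may assume that each $\pi_{uv}$ takes at most $N^2$ values.

These paths can be far longer than the lag we want. We will cut them into segments and let mass be relayed from one segment to the next.

**Segments.** Give each cell $w$ of $\pi_{uv}$ a half-open interval of length $1-x_w$, and lay these intervals end to end. *Mark* the cells whose intervals meet a uniformly shifted copy of $K\mathbb Z$. Also mark $u$ and $v$. A *segment* is a subpath between consecutive marks. There are at most $N^6$ possible segments, and each segment $Q$ satisfies

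$$\sum_{w\in Q}(1-x_w)\le K+2\le2K.\tag{7}$$

Define

$$\mu(w)=\sum_{\{u,v\}}d(u,v)\Pr[w\text{ is a mark of }\pi_{uv}],\qquad \omega(Q)=\sum_{\{u,v\}}d(u,v)\Pr[Q\text{ is a segment of }\pi_{uv}].$$

An interior cell is marked with probability $(1-x_w)/K$. So (6) and Lemma 4.3 give

$$\mu(w)\le d(\delta w)+x_w(1-x_w)\le3h\|x_w\|.\tag{8}$$

The weights $\omega$ have three properties.

- Segments ending at $w$ have total weight at most $2\mu(w)\le6h\|x_w\|$.
- Segments containing $w$ have total weight at most $2Kx_w$, by (6).
- Segments with exactly one end in $A$ have total weight at least $d(\delta A)\ge\|x(A)\|$.

**Detours.** Consider the Markov chain $P$ that, from $u$, traverses each segment $Q$ with an end at $u$ with probability $\omega(Q)/(12hx_u)$, and otherwise stays. It is reversible with respect to $x$, and it leaves $u$ with probability at most $\|x_u\|/(2x_u)\le1/2$.

Put $\phi=1/(12h)$, $n=\lceil2\phi^{-2}\ln(1/\xi)\rceil$ and $\nu=P^{2n}$. Then $n=\tilde O(1)$ and $x\nu=x$. The *detour* $W_u$ is the walk in $G$ traced by $2n$ steps of $P$ from $u$. Its endpoint $a(u)$ has distribution $\nu(u,\cdot)$.

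**Lemma 4.4.** *The following hold for all cells $u,a,w$.*

1. $\Pr[W_u\text{ leaves }u]\le n\|x_u\|/x_u$.
2. $\sum_u\|x_u\|\,\nu(u,a)\le(n+1)\|x_a\|$.
3. $\sum_ux_u\Pr[w\in W_u]\le2nKx_w$.
4. $\nu(u,a)\le5x_a$.
5. *The detours can be coupled so that, for every $a$, $\Pr[a=a(u)\text{ for some }u]=O(x_a\log N)$.*

*Proof.* Part 1 is a union bound. For part 2, stationarity and part 1 give $\sum_{u\ne a}x_u\nu(u,a)=x_a(1-\nu(a,a))\le n\|x_a\|$. For part 3, a step started from the measure $x$ traverses $Q$ with total mass $\omega(Q)/(6h)$. The sum is therefore at most $x_w+2n\cdot2Kx_w/(6h)$.

For part 4 we follow the spectral-profile method [17]. Write $\langle q,q'\rangle=\sum_vx_vq_vq'_v$ and

$$\mathcal E(q)=\langle q,(I-P)q\rangle=\tfrac12\sum_{v,w}x_vP(v,w)(q_v-q_w)^2.$$

If $x(A)\le1/2$, the third property of $\omega$ gives $\sum_{v\in A}x_vP(v,V\setminus A)\ge\phi\,x(A)$. Let $r\ge0$ have support of $x$-mass at most $1/2$. Integrating over the level sets of $r^2$ and applying Cauchy–Schwarz gives

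$$\phi\langle r,r\rangle\le\tfrac12\sum_{v,w}x_vP(v,w)\,|r_v^2-r_w^2|\le\sqrt{2\,\mathcal E(r)\langle r,r\rangle}.$$

Hence $\mathcal E(r)\ge\frac12\phi^2\langle r,r\rangle$.

Let $q_i(v)=P^i(u,v)/x_v$, so that $q_{i+1}=Pq_i$ and $\langle q_i,\mathbf 1\rangle=1$. The function $r=(q_i-2)_+$ has support of mass at most $1/2$, and $r^2\ge q_i^2-4q_i$. Since the spectrum of $P$ lies in $[0,1]$,

$$\langle q_i,q_i\rangle-\langle q_{i+1},q_{i+1}\rangle\ge\mathcal E(q_i)\ge\mathcal E(r)\ge\tfrac12\phi^2\big(\langle q_i,q_i\rangle-4\big).$$

As $\langle q_0,q_0\rangle\le1/\xi$, we get $\langle q_n,q_n\rangle\le5$. By reversibility, $\nu(u,a)/x_a$ is the inner product of the functions $q_n$ started at $u$ and at $a$. It is therefore at most $5$.

For part 5, use the coupling of [18]. Draw independent pairs $(a_j,U_j)$, with $a_j\sim x/k$ and $U_j$ uniform on $[0,1]$. Let $a(u)$ be the first $a_j$ with $U_j\le\nu(u,a_j)/(5x_{a_j})$. Then draw $W_u$ conditioned on this endpoint. Each $W_u$ has the correct law, and each cell accepts a given draw with probability $1/(5k)$. All cells have accepted after $O(k\log N)$ draws in expectation. By Wald's identity, $a$ appears among these draws $O(x_a\log N)$ times in expectation. $\square$

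**Chains.** For an ordered pair $(u,v)$ with $d(u,v)>0$, draw $\pi_{uv}$ and its marks $u=p_0,\dots,p_j=v$. Independently draw the coupled detours. Define *pieces*: $B_0$ is the set of cells of $W_{p_0}$, and for $i\ge1$, $B_i$ is the union of the $i$-th segment and $W_{p_i}$. Each $B_i$ is connected and contains its *anchor* $a(p_i)$. Consecutive pieces intersect.

Choose a shortest path from $B_0$ to $B_j$ in the intersection graph of the pieces. Chosen pieces that are not consecutive on this path are disjoint. Join the anchors of each two consecutive chosen pieces by a simple path in their union, called a *hop*.

The hops form a *chain* from $a(u)$ to $a(v)$. Every cell lies on at most three of its hops and starts at most two. Every hop is covered by at most $4n+2$ segments. We can now build the transport.

**Lemma 4.5.** *There are an integer $R$ with $K\le R=\tilde O(K)$ and an event $\mathcal G$, of probability at least $1/2$ over the pivotal sampling, with the following property. On $\mathcal G$ there is a family of weighted simple paths, with total weight $S_v$ starting at $v$ and $x'_v$ ending at $v$, such that:*

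1. *$x'\in[0,1]^V$ and $\sum_v|x'_v-x_v|\le\xi$.*
2. *Each path has at most $R$ cells outside $S$, and at most $R$ cells with $x'_v<1/2$.*
3. *The weight $g(v)$ of paths containing $v$ is at most $R$, and $\mathbf E[g(v)\mid\mathcal G]=\tilde O(Kx_v)$.*
4. *The weight $\iota(v)$ of the one-cell path at $v$ satisfies $\mathbf E[1-\iota(v)\mid\mathcal G]=\tilde O(1-x_v)$.*

*Proof.* Fix an outcome of the pivotal sampling. For each $b$, send $m_b$ units along the chain for $(u_b,v_b)$, averaged over all the randomness of that chain. Let $f(H)$ be the resulting flow on hop $H$. Let $\mathrm{out}(a)$ and $\mathrm{in}(a)$ be the flow on hops starting and ending at $a$. By (5) and $x\nu=x$,

$$S\nu+\mathrm{in}=x+\mathrm{out}.\tag{9}$$

*Three estimates.* We apply Lemma 4.3(3) to at most $2N+N^6$ functions $\psi$, described below. None depends on the outcome of the sampling. For a suitable $\lambda=O(\log N)$, all the resulting bounds hold together with probability at least $1/2$. This event is $\mathcal G$.

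First, $\mathrm{out}(a)=\sum_bm_b\sigma_a(u_b,v_b)$, where $\sigma_a(u,v)$ is the expected number of hops of the chain that start at $a$. Lemma 4.4(5) gives $\sigma_a=O(x_a\log N)$, and we use $\sigma_a$ divided by this bound as $\psi$. Each hop starts at the anchor of a different piece. So (8) and Lemma 4.4(2) give

$$\mathbf E\,\mathrm{out}(a)\le\sum_p\mu(p)\nu(p,a)=\tilde O(\|x_a\|),\qquad\mathrm{out}(a)=\tilde O(x_a)\ \text{ on }\mathcal G.\tag{10}$$

In particular, $\mathrm{out}(a)=0$ whenever $x_a=1$.

Second, put $\hat g(w)=\sum_{s\in S}\Pr[w\in W_s]+\sum_{H\ni w}f(H)$. Let $\psi_w(u,v)$ be $\Pr[w\in W_u]$ plus the expected number of hops of the chain that contain $w$. By (5) and Lemma 4.4(3),

$$\hat g(w)\le2nKx_w+\sum_bm_b\psi_w(u_b,v_b).$$

We have $\psi_w\le4$, and we use $\psi_w/4$. Each piece serves at most two hops, so $\psi_w$ is also at most three times the expected number of pieces containing $w$. The last sum therefore has mean at most $3\big(2Kx_w+\sum_p\mu(p)\Pr[w\in W_p]\big)$. By (8) and Lemma 4.4(3),

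$$\mathbf E\hat g(w)=\tilde O(Kx_w),\qquad\hat g(w)=\tilde O(K)\ \text{ on }\mathcal G.\tag{11}$$

Third, for a segment $Q$, (5) and (7) give $|Q\setminus S|\le2K+\sum_bm_b\mathbf 1[v_b\in Q]$. The sum has mean at most $\sum_{w\in Q}d(\delta w)\le4hK$. Hence

$$|Q\setminus S|=\tilde O(K)\ \text{ for every segment }Q\text{, on }\mathcal G.\tag{12}$$

*The paths.* Assume $\mathcal G$. Start one unit of mass at each $s\in S$ and send it along $W_s$, splitting it according to the probabilities. Whenever mass lands at a cell $a$, at the end of this detour or of a hop, stop a fraction $x_a/(x_a+\mathrm{out}(a))$ of it. Send a fraction $f(H)/(x_a+\mathrm{out}(a))$ along each hop $H$ starting at $a$.

We claim that the total mass of landings at $a$ after at most $i$ hops is at most $x_a+\mathrm{out}(a)$. For $i=0$ this follows from (9). If it holds for $i$, these landings send at most $f(H)$ along each hop $H$. Landings after at most $i+1$ hops are then bounded by $S\nu+\mathrm{in}$, and (9) completes the induction. Thus each hop carries at most $f(H)$ in total, and at most $x_a$ stops at $a$.

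By (10), a fraction at least $1/\tilde O(1)$ stops at each landing. So for some $J=\tilde O(1)$, mass at most $\xi/2$ attempts more than $J$ hops. Force that mass to stop after $J$ hops, and let $x'$ be the final distribution. No forced stop occurs where $x_a=1$, and elsewhere $x_a\le1-\xi$. This proves part 1. Since $x'(V)=x(V)$, we also have $|x'_v-x_v|\le\xi/2$.

Erase loops from all the walks. Each resulting path is a single cell or is covered by $2n+J(4n+2)=\tilde O(1)$ segments. A cell with $x'_v<1/2$ has $1-x_v\ge1/4$, so by (7) a segment contains at most $8K$ such cells. Together with (12), this proves part 2.

Conditioning on $\mathcal G$ at most doubles the mean of a nonnegative variable. Since $g\le\hat g$, part 3 follows from (11).

Finally, mass stays on the one-cell path at $v$ if $v\in S$, its detour does not move, and it stops at once. Hence

$$1-\iota(v)\le(1-S_v)+\frac{n\|x_v\|+\mathrm{out}(v)}{x_v}.$$

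Part 4 follows from (10) and $\|x_v\|\le2x_v(1-x_v)$. $\square$

### 4.4 Avoiding Collisions

The paths of Lemma 4.5 may run through cells that are already full. Since patrollers are interchangeable, a row of occupied cells can pass mass from one end to the other in a single step.

**Lemma 4.6.** *Conditioned on $\mathcal G$, there is a $(6R+1,C)$-excursion ending at $S$, with $C=\tilde O(1)$.*

*Proof.* The first step goes from $x$ to $x'$. Route the difference, of total mass at most $\xi/2$, along simple paths, and let all edges carry their flow simultaneously. This is feasible because each cell holds at least $\xi$.

Next reverse the paths of Lemma 4.5, so that they lead from $x'$ to $S$, and split each weight into two halves. We use two phases. In the first, one half travels while the other is parked at its origin, so the parked mass is $x'/2$. In the second, the other half travels, and the parked mass is $S/2$. Within a phase, call a cell a *reservoir* if its parked mass is at least $1/4$. Each path has at most $R$ cells that are not reservoirs.

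Divide each travelling half into $2R$ equal *drops*, released in the first $2R$ steps of the phase, one per step. In each step a released drop advances to the next non-reservoir on its path or to its destination, whichever comes first. A phase thus takes at most $3R$ steps.

To take a drop over a run of reservoirs, move its mass across every edge of that stretch simultaneously. Each reservoir sends this amount from its parked stock and receives the same amount. In any step, at most one drop per path jumps over a given cell $v$. The total drawn from its stock is at most $g(v)/(4R)\le1/4$, so the move is feasible.

We now check that no cell holds more than $1$. When a fraction $\theta$ of the drops has been released, the drops resting at $v$ as their origin or destination have mass at most

$$\tfrac12\big((1-\theta)x'_v+\theta S_v\big)\le\tfrac12.$$

A reservoir also holds parked mass at most $1/2$, and no drops in transit. Any other cell holds parked mass below $1/4$, and drops in transit of mass at most $g(v)/(4R)\le1/4$. We have therefore built a schedule, which we pad to length $6R+1$.

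For every $t\ge1$,

$$\iota(v)\le y_t(v)\le2x_v+S_v+g(v)/R.$$

Now (3) follows from Lemma 4.5(3) and (4), together with $R\ge K$ and $\mathbf E[S_v\mid\mathcal G]\le2x_v$. $\square$

### Proof of Theorem 4.1

The algorithm need not construct segments, detours or chains. They only certify that a linear program is feasible. Let $\ell=6R+1$ and $C$ be as in Lemma 4.6. Both can be taken to be explicit functions of $N$, $\xi$ and $\Gamma$.

**Algorithm 1: Independent implementation**

1. Compute the tree of Section 4.2.
2. Draw independent pivotal samples $S^1,\dots,S^M$, with $M=\Theta(\xi^{-1}\log(N\ell))$.
3. Find probabilities $p_j$ and schedules from $x$ to $S^j$ that together form an $(\ell,3C)$-excursion. If there are none, return to Step 2.
4. Apply Lemma 4.2.

Step 3 is a linear program in $p_j$, $p_jy^j_t$ and $p_jF^j_t$. Since $\gamma\le N/\xi$, its size is polynomial in the input size and $1/\xi$.

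To see that it is usually feasible, let $M'$ be the number of samples for which $\mathcal G$ holds. Give equal probability to their schedules from Lemma 4.6. Conditioned on which samples these are, the schedules are independent copies of an $(\ell,C)$-excursion.

Apply (1) with $\lambda=M'\xi$. The average of $y_t(v)$ exceeds $2Cx_v+\xi\le3Cx_v$ with probability at most $e^{-M'\xi}$. The same argument bounds the average of $1-y_t(v)$ by $3C(1-x_v)$ when $x_v<1$. When $x_v=1$, (3) forces $y_t(v)=1$ surely.

For a large enough constant in $M$, we have $M'\ge M/4$ with probability at least $3/4$. A union bound over the at most $2N(\ell+1)$ constraints then shows that Step 3 succeeds with probability at least $1/2$. So the expected running time is polynomial.

Whichever excursion is found, Lemma 4.2 gives exact marginals and exact independence at lag $6(6C+1)\ell=\tilde O(1+\gamma)$. The guarantee holds even if the attacker knows the output of Steps 1–3. $\square$

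## 5 Conclusions

For time-invariant marginals on a connected undirected graph with waiting, the duration of the curse of correlation is $1+\gamma$, up to factors polylogarithmic in $N/\xi$. Below $\gamma/2$, counting the patrollers in one region already reveals information. Beyond $\tilde O(1+\gamma)$, a defender can make the entire history useless without giving up any coverage.

Some logarithmic gap in this characterization is necessary. One patroller with uniform marginals on a bounded-degree expander has $\gamma=O(1)$, but needs a lag at least the diameter, which is $\Omega(\log N)$. The exponent in our bound is large, and we make no claim about practical performance.

It remains open whether the optimal lag can be approximated within a constant factor, and what replaces $\gamma$ when moves are directed or the marginals change over time.
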